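# THE COST OF CHOOSING INEXACT NEWTON ITERATES UNDER METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the inexact Newton method

$$(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1}))\cap R_k(x_k,x_{k+1})\ne\emptyset,$$

Dontchev and Rockafellar proved that metric regularity of $f+F$, with suitable bounds on $R_k$, yields at least one linearly convergent sequence. We show that, in general, no rule that chooses $x_{k+1}$ without knowing $R_{k+1},R_{k+2},\dots$ can attain this rate. Our results concern the worst case over the mappings $R_k$ satisfying those bounds. They apply to every metrically regular problem that contains at least one scalar equation.

We count the iterates whose distance from the solutions exceeds $\varepsilon$. When the solutions near the reference point form a compact set, the optimal count for deterministic rules is, up to constants, an entropy integral of that set. For regular smooth systems in $\mathbb R^n$ with a solution set of dimension $\nu\ge1$, it has order $\varepsilon^{-\nu}$. For randomized rules, which may be tuned to $\varepsilon$, the optimal order is $\ln^2(1/\varepsilon)$. In a separable space, a rule that always converges exists if and only if the local solution set is $\sigma$-compact. In particular, there is none for a single linear equation in $\ell^2$.

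**Key Words.** Inexact Newton method, generalized equations, metric regularity, lower bounds, nonanticipativity, metric entropy.

**AMS Subject Classification.** 49J53, 49M15, 65J15, 65Y20, 68W27.

## 1 Introduction

Our subject is the generalized equation

$$f(x)+F(x)\ni0. \tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuously differentiable, and $F:X\rightrightarrows Y$ has closed graph. Extending the method of Dembo, Eisenstat and Steihaug [4], Dontchev and Rockafellar [6] introduced the iteration

$$(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1}))\cap R_k(x_k,x_{k+1})\ne\emptyset, \tag{2}$$

in which the mappings $R_k:X\times X\rightrightarrows Y$ model the errors.

Their analysis gives two kinds of conclusions. Under strong metric subregularity, *every* sequence that remains near the solution $\bar x$ converges. Under metric regularity, which allows nonisolated solutions, *some* sequence converges q-linearly [6, Theorem 3.1]. The second result assumes that $R_k(u,\cdot)$ is Aubin continuous with a small constant and that

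$$d(0,R_k(u,\bar x))\le\gamma\|u-\bar x\| \tag{3}$$

for a small $\gamma$. It extends a theorem of Dontchev [5] on the exact method. It has in turn been extended to nonsmooth $f$ in [2] and [3, Theorem 5.1], and to Riemannian manifolds in [10]. For a survey of generalized Newton methods see [9].

The proof in [6] selects each iterate from a ball centered at $\bar x$. We ask whether this use of $\bar x$ can be avoided. Taking the shortest step is not enough. For the equation $x^{(2)}=0$ in $\mathbb R^2$, with $R_k(u,x)=\{\gamma(u^{(1)}-\xi)\}$, condition (3) holds at $\bar x=(\xi,0)$. Shortest steps never change the first coordinate, and they stall at distance $\gamma|x_0^{(1)}-\xi|$ from the solution set.

We therefore allow every *nonanticipating* rule. Such a rule may know $f$, $F$, all the constants, and the entire mappings $R_0,\dots,R_k$ when it picks $x_{k+1}$. Its computing power is unlimited. It does not know the later errors, and it is not told at which solution (3) holds.

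Let $M(\varepsilon)$ be the number of iterates farther than $\varepsilon$ from the solutions. Consider a regular system of finitely many smooth equations and inequalities, with at least one equation. For such a system we obtain the following worst-case orders of $M(\varepsilon)$, in expectation for randomized rules.

| Choice of iterates | Solution set of dimension $1\le\nu<\infty$ | Separable $X$ of infinite dimension |
|---|---|---|
| knowing $\bar x$, as in [6] | $O(\ln(1/\varepsilon))$ | $O(\ln(1/\varepsilon))$ |
| best randomized rule | $\Theta(\ln^2(1/\varepsilon))$ | convergence can fail |
| best deterministic rule | $\Theta(\varepsilon^{-\nu})$ | convergence can fail |

The lower bounds use single-valued continuous mappings $R_k$ with arbitrarily small constants, and starting points arbitrarily near $\bar x$. They hold for each such system, including linear ones. We know of no earlier lower bound for selection rules in (2).

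Several of our tools come from other areas. Following a hypothesis until the data refute it, and counting the resulting mistakes, is the approach of Ho, Le, Doyle and Yue [7] in adaptive control. The logarithmic gain from choosing at random among surviving candidates is familiar from metrical task systems [1]. The lower bounds use resisting oracles as in [11] and the averaging principle of Yao [12]. The reduction at the start of the proof of Theorem 3.3(ii) is the usual first step toward Hurewicz's theorem; see [8].

Section 2 gives the definitions and four lemmas. Section 3 contains the main theorems, for general solution sets. Section 4 applies them to equations and inequalities and also treats rules that see only the Newton subproblems.

## 2 Background on metric regularity and selection rules

We write $\mathbb B_r(x)$ for a closed ball, $d(x,A)$ for the distance to a set, and $e(A,B)=\sup_{x\in A}d(x,B)$ for the excess. A set is *$\sigma$-separated* if its distinct points are more than $\sigma$ apart. Put

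$$H=f+F,\qquad g_u(x)=f(x)-f(u)-Df(u)(x-u),\qquad G_u=H-g_u.$$

Then (2) reads $x_{k+1}\in S_k(x_k)$, where

$$S_k(u)=\{x\mid G_u(x)\cap R_k(u,x)\ne\emptyset\}.$$

We assume throughout that $H$ is *metrically regular* at a solution $\hat x$ for $0$ with constant $\lambda$. This means that, for some ball $U=\mathbb B_a(\hat x)$ and some $b>0$,

$$d(x,H^{-1}(y))\le\lambda\,d(y,H(x))\quad\text{for }x\in U,\ \|y\|\le b. \tag{4}$$

Fix any $\gamma,\mu>0$ with $\lambda(\gamma+\mu)<1$. (The 2011 manuscript of [6] states the restriction as $\gamma<(1-\lambda\mu)/\mu$. The example $f(x)=x$, $F\equiv0$, $R_k(u,x)=\{2u\}$ shows that this is insufficient, so we use the denominator $\lambda$. Both restrictions hold for small $\gamma$ and $\mu$.)

Choose $\kappa>\lambda$ and $0<\eta\le\min\{\gamma/2,\mu\}$ with $\kappa(\gamma+\mu+7\eta)<1$. Then

$$t:=\frac{\kappa(\gamma+5\eta)}{1-\kappa(\mu+2\eta)}<1 .$$

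Decrease $a$ so that $2a\le\kappa b$ and $\|Df(x)-Df(x')\|\le\eta$ on $U$. For $u\in U$, the function $g_u$ is then $\eta$-Lipschitz on $U$ and vanishes at $u$. Finally, take any $0<r\le(1-t)a/21$ and set

$$\Sigma=H^{-1}(0)\cap\mathbb B_{a/2}(\hat x),\qquad Z=H^{-1}(0)\cap\mathbb B_r(\hat x).$$

**Definition 2.1** (admissible input). *An admissible input consists of a point $x_0\in\mathbb B_r(\hat x)$ and mappings $R_k$ with closed graphs such that*

$$e(R_k(u,x)\cap\mathbb B_b(0),R_k(u,x'))\le\mu\|x-x'\|\quad\text{for all }k\text{ and }u,x,x'\in U, \tag{5}$$

*and such that some $\bar x\in Z$ satisfies (3) for all $k$ and all $u\in U$.*

These are the hypotheses of [6, Theorem 3.1], with the neighborhoods fixed. For $u\in U$, the set

$$Z_k(u)=\{z\in U\mid d(0,R_k(u,z))\le\gamma\|u-z\|\}$$

contains $\bar x$. It is closed by (5), since $2a\gamma<b$.

**Definition 2.2** (selection rule). *A deterministic rule determines $x_{k+1}$ as a function of $(x_0,R_0,\dots,R_k)$, with $x_{k+1}\in S_k(x_k)$ whenever that set is nonempty. A randomized rule is a family of deterministic rules indexed by a random seed, such that the iterates are random variables for each input. The input does not depend on the seed.*

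A rule may depend on all the data fixed before Definition 2.1. We put

$$M(\varepsilon)=\#\{k\ge0\mid d(x_k,\Sigma)>\varepsilon\},$$

and $M(\varepsilon)=\infty$ if the iteration halts. The lower bounds require that (1) contain a scalar equation:

**(E)** *Some nonzero $\ell\in Y^*$ vanishes on the range of $F$.*

The first lemma is a variant of the one-step estimate in [6], proved by the Lyusternik–Graves iteration.

**Lemma 2.3** (step toward an anchor). *Let $R_k$ belong to an admissible input, and let $u,z\in\mathbb B_{a/3}(\hat x)$. Suppose that $z\in Z_k(u)$ and*

$$d(0,G_u(z))\le\eta\|u-z\|. \tag{6}$$

*Then some $x\in S_k(u)$ satisfies $\|x-z\|\le t\|u-z\|$. Condition (6) holds whenever $z$ solves (1).*

**Proof.** If $z$ is a solution, then $-g_u(z)\in G_u(z)$, which gives (6).

Put $s=\|u-z\|$. If $s=0$, take $x=z$. Otherwise let $w_0=z$, and choose $y_{-1}\in H(z)$ and $v_0\in R_k(u,z)$ with $\|y_{-1}\|\le3\eta s$ and $\|v_0\|\le(\gamma+\eta)s$. Given $w_i$ and $v_i$, put $y_i=v_i+g_u(w_i)$. By (4) and (5), choose

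$$w_{i+1}\in H^{-1}(y_i),\qquad \|w_{i+1}-w_i\|\le\kappa\|y_i-y_{i-1}\|,$$

$$v_{i+1}\in R_k(u,w_{i+1}),\qquad\|v_{i+1}-v_i\|\le(\mu+\eta)\|w_{i+1}-w_i\|.$$

The first increment of $w_i$ has norm at most $\kappa(\gamma+5\eta)s$. Each later one is at most $\kappa(\mu+2\eta)$ times its predecessor. Their total length is therefore at most $ts$. Inductively, $w_i\in U$ and $\|v_i\|,\|y_i\|\le(\gamma+\mu+4\eta)s\le b$, so (4) and (5) remain applicable.

The three sequences converge to points $x$, $v$, $y$. Closedness of the graphs gives $v\in R_k(u,x)$ and $v=y-g_u(x)\in G_u(x)$. $\square$

Taking $z=\bar x$ at every step recovers the linearly convergent sequence of [6]. Our rules use instead a moving anchor $z_k\in\mathbb B_{3r}(\hat x)$ and apply Lemma 2.3 with $(u,z)=(x_k,z_k)$. Put

$$E_k=\|x_k-z_k\|,\qquad \delta_k=\|z_k-z_{k-1}\|,$$

where $z_{-1}=x_0$ and $E_{-1}=0$. Then

$$E_k\le tE_{k-1}+\delta_k. \tag{7}$$

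In all our rules $\delta_k\le4r$. Hence $E_k\le4r/(1-t)$ and, inductively, $x_k\in\mathbb B_{a/3}(\hat x)$, as the lemma requires. If the anchors converge, then (7) gives $E_k\to0$, so the iterates converge to the same point.

**Lemma 2.4** (counting large errors). *Let nonnegative sequences satisfy (7) with some $t\in(0,1)$ and $E_{-1}=0$. Put $\tau=\sqrt t$ and $J(\sigma)=\#\{k\ge0\mid\delta_k>\sigma\}$. Then*

$$\#\{k\mid E_k>\varepsilon\}\le\frac1{\ln(1/\tau)}\int_{\tau(1-\tau)\varepsilon}^\infty J(\sigma)\,\frac{d\sigma}\sigma .$$

**Proof.** We have $E_k\le\sum_{m=0}^k\tau^{2m}\delta_{k-m}$. If $E_k>\varepsilon$, then $\delta_{k-m}>\sigma_m:=(1-\tau)\tau^{-m}\varepsilon$ for some $m$. The count is thus at most $\sum_mJ(\sigma_m)$. Since $J$ is nonincreasing, $J(\sigma_m)\ln(1/\tau)\le\int_{\tau\sigma_m}^{\sigma_m}J(\sigma)\,d\sigma/\sigma$. Sum over $m$. $\square$

To choose the anchors, we order the points of a nonempty compact set $W$ of diameter at most $4r$. Put $r_j=2^{2-j}r$. Choose $P_0\subset P_1\subset\cdots$, where $P_j$ is a maximal $r_j$-separated subset of $W$. Assign to each point of $P_{j+1}$ a parent in $P_j$ within distance $r_j$, letting the points of $P_j$ be their own parents.

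A *branch* is a sequence $\beta=(p_0,p_1,\dots)$ in which $p_j\in P_j$ is the parent of $p_{j+1}$. It has a limit $\pi(\beta)\in W$, and

$$\|\pi(\beta)-p_j\|\le2r_j. \tag{8}$$

The branches form a compact subset of $\prod_jP_j$, and $\pi$ is continuous. Its image contains every $P_j$ and therefore equals $W$.

Fix a level $j_0$ and a linear order on each $P_j$. Compare branches lexicographically by their entries $(p_{j_0},p_{j_0+1},\dots)$, which determine them. Unless otherwise stated, $j_0=0$.

**Lemma 2.5** (first surviving point). *Let $K_0\supset K_1\supset\cdots$ be nonempty closed subsets of $W$. Then $\pi^{-1}(K_k)$ has a least branch $\beta_k$, and the points $z_k=\pi(\beta_k)$ converge. For $j\ge j_0$, the $j$th entry of $\beta_k$ never returns to a value that it has left. If that entry does not change at step $k\ge1$, then $\|z_k-z_{k-1}\|\le4r_j$.*

**Proof.** The set $\pi^{-1}(K_k)$ is closed, so minimizing the entries successively produces its least element. Since the sets decrease, the branches $\beta_k$ are nondecreasing. So are their segments $(p_{j_0},\dots,p_j)$, and each such segment is determined by $p_j$. Thus the $j$th entry never returns to an earlier value and is eventually constant. The remaining assertions follow from (8). $\square$

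We call $z_k$ the *first point* of $K_k$.

The last lemma supplies the inputs for all our lower bounds. Put

$$c=\min\Big\{\frac12,\ \frac{\gamma}{4(\|Df(\hat x)\|+\eta)}\Big\}.$$

**Lemma 2.6** (test inputs). *Assume (E), with $\|\ell\|=1$, and choose a unit vector $\bar y$ with $\ell(\bar y)\ge1/2$. Let $\psi_k:X\to[0,r]$ be $1$-Lipschitz functions, and set*

$$R_k(u,x)=\{\tfrac\gamma2\psi_k(u)\bar y-g_u(x)\}. \tag{9}$$

*(i) The iteration never halts, and every sequence it generates satisfies*

$$d(x_{k+1},\Sigma)\ge c\,\psi_k(x_k).$$

*(ii) If the $\psi_k$ have a common zero in $Z$, then (9) is admissible with any $x_0\in\mathbb B_r(\hat x)$.*

*(iii) If $\psi_k=\min\{r,d(\cdot,K_k)\}$ for nonempty sets $K_k\subset Z$, then*

$$d(x_{k+m},\Sigma)\ge c^m\psi_k(x_k)\quad\text{for all }m\ge1. \tag{10}$$

*(iv) There is a point $x^\circ\in\mathbb B_r(\hat x)$ with $d(x^\circ,\Sigma)\ge cr$.*

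**Proof.** Let $0\le h\le r$. By (4), the set $H^{-1}(\frac\gamma2h\bar y)$ meets $\mathbb B_r(\hat x)$. Every point $x$ of this set satisfies $\ell(f(x))\ge\gamma h/4$.

The function $\ell\circ f$ vanishes on $\Sigma$ and is Lipschitz on $U$ with constant $\|Df(\hat x)\|+\eta$. Thus $d(x,\Sigma)\ge ch$ if $x\in U$. If $x\notin U$, the same bound holds because $d(x,\Sigma)\ge a/2$. Since $S_k(u)=H^{-1}(\frac\gamma2\psi_k(u)\bar y)$, this proves (i). Taking $h=r$ proves (iv).

In (ii), condition (5) follows from $\eta\le\mu$, and (3) at the common zero follows from $\eta\le\gamma/2$. For (iii), iterate (i), using $\psi_{k+1}(x_{k+1})\ge\min\{r,d(x_{k+1},\Sigma)\}$. $\square$

## 3 Complexity of selecting the iterates

For compact $Z$, let $N(\sigma)$ be the largest size of a $\sigma$-separated subset of $Z$. Define the entropy integral

$$I(\varepsilon)=\int_\varepsilon^rN(\sigma)\,\frac{d\sigma}\sigma ,$$

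with $I(\varepsilon)=0$ for $\varepsilon\ge r$. In this section $C$ denotes a sufficiently large constant that depends only on $t$ and $c$. In particular, it is independent of $r$ and $\varepsilon$.

**Theorem 3.1** (deterministic rules). *Suppose that $Z$ is compact.*

*(i) There is a deterministic rule that, for every admissible input, generates a sequence converging to a point of $Z$, with*

$$M(\varepsilon)\le C\,I(\varepsilon/C)\quad\text{for all }\varepsilon>0.$$

*(ii) Assume (E). For every deterministic rule and every $\varepsilon>0$, there is an admissible input for which*

$$M(\varepsilon)\ge C^{-1}I(C\varepsilon).$$

*Indeed, at least this many iterates precede the first one within $\varepsilon$ of $\Sigma$.*

**Proof of (i).** Take $W=Z$, and let $z_k$ be the first point of

$$K_k=Z\cap Z_0(x_0)\cap\dots\cap Z_k(x_k). \tag{11}$$

These sets are closed and decreasing, and they contain $\bar x$. Choose $x_{k+1}$ by Lemma 2.3. This defines a nonanticipating rule, and the iterates converge to a point of $Z$ by Lemma 2.5 and (7).

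We have $J(\sigma)=0$ for $\sigma\ge2r$. For smaller $\sigma$, choose $j$ with $4r_j\le\sigma<8r_j$. The $j$th entry changes at most $|P_j|-1$ times. Allowing also for $k=0$, we get $J(\sigma)\le|P_j|\le N(\sigma/8)$. Since $d(x_k,\Sigma)\le E_k$, Lemma 2.4 gives the bound.

**Proof of (ii).** Put $\rho=4\varepsilon/c$. We may assume that $\rho\le cr$, since otherwise $I(C\varepsilon)=0$. Let $P$ be a maximal $\rho$-separated subset of $Z$, and let $n=|P|$. Start with $x_0=x^\circ$ and $K_{-1}=P$.

We construct the input recursively. Once $R_0,\dots,R_{k-1}$ are fixed, the rule determines $x_k$. Call $k$ a *visit* if $\|x_k-p\|\le\rho/2$ for some $p\in K_{k-1}$. There is at most one such $p$.

- If $k$ is not a visit, put $K_k=K_{k-1}$.
- At each of the first $n-1$ visits, put $K_k=K_{k-1}\setminus\{p\}$.
- From the $n$th visit on, keep the one remaining point.

Define $R_k$ by (9), with $\psi_k=\min\{r,d(\cdot,K_k)\}$. The sets $K_k$ have a common point, so the input is admissible.

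Before the $n$th visit we have $\psi_k(x_k)\ge\rho/2$, and hence $d(x_{k+1},\Sigma)\ge2\varepsilon$. Also $d(x_0,\Sigma)>\varepsilon$. If there are fewer than $n$ visits, no iterate is within $\varepsilon$ of $\Sigma$ and we are done. Otherwise, let the first $n$ visits occur at times $k_1<\dots<k_n$, at the points $p_1,\dots,p_n$. None of $x_0,\dots,x_{k_n}$ is within $\varepsilon$ of $\Sigma$, so it remains to bound $k_n+1$ from below.

For $i<n$ put $\Delta_i=d(p_i,\{p_{i+1},\dots,p_n\})$. Then $\rho<\Delta_i\le2r$ and $\psi_{k_i}(x_{k_i})\ge\Delta_i/2$. At a visit the iterate is within $\rho/2$ of $\Sigma$. With $L=\ln(1/c)$, inequality (10) and the choice of $x_0$ therefore give

$$\ln(\Delta_i/\rho)\le L(k_{i+1}-k_i),\qquad\ln(r/\rho)\le L(k_1+1). \tag{12}$$

We claim that, whatever the order of the visits,

$$N(4\sigma)\le1+2\sum_{i<n}\min\{1,\Delta_i/\sigma\}\quad\text{for }\sigma\ge\rho. \tag{13}$$

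Join each $p_i$ with $i<n$ to a nearest later point. This gives a spanning tree of $P$ with edge lengths $\Delta_i$. Traversing every edge twice gives a closed walk through $P$. In the metric $\min\{1,\|x-x'\|/\sigma\}$, its length is $2\sum_{i<n}\min\{1,\Delta_i/\sigma\}$.

Every point of $Z$ is within $\rho$ of $P$. Hence $P$ contains a $\sigma$-separated set of $N(4\sigma)$ points. If $N(4\sigma)\ge2$, a closed walk through these points has length at least $N(4\sigma)$ in the same metric. This proves (13).

Integrate (13) over $[\rho,r]$ against $d\sigma/\sigma$. Using (12) and $k_{i+1}-k_i\ge1$, we obtain

$$I(4\rho)\le\ln\frac r\rho+2\sum_{i<n}\Big(1+\ln\frac{\Delta_i}\rho\Big)\le2(1+L)(k_n+1).$$

Since $4\rho=16\varepsilon/c$, the proof is complete. $\square$

Condition (E) cannot simply be omitted. Consider the inequality $0\in x+\mathbb R_+$, with $\hat x=0$. Here $\lambda\ge1$, so $\gamma+\mu<1$. For small $r$, conditions (3) and (5) give $-a/2\in S_k(u)$ whenever $|u|\le a/2$. A rule can thus remain at this solution after its first step.

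The input in Theorem 3.1(ii) is built by predicting the iterates. Randomization prevents this and lowers the cost exponentially. It still does not give the logarithmic count of linear convergence when $Z$ is infinite.

**Theorem 3.2** (randomized rules). *Suppose that $Z$ is compact, and let $0<\varepsilon\le r/C$.*

*(i) There is a randomized rule, depending on $\varepsilon$, that for every admissible input always generates a sequence converging to a point of $Z$, with*

$$\mathbb E\,M(\varepsilon)\le C\ln(r/\varepsilon)\,\big(1+\ln N(\varepsilon/C)\big).$$

*(ii) Assume (E). For every randomized rule there is an admissible input for which*

$$\mathbb E\,M(\varepsilon)\ge C^{-1}\ln(r/\varepsilon)\,\big(1+\ln N(\sqrt{\varepsilon r})\big).$$

**Proof of (i).** Put $\sigma_0=\tau(1-\tau)\varepsilon$, where $\tau=\sqrt t$. Take $W=Z$, choose $j_0$ with $4r_{j_0}\le\sigma_0<8r_{j_0}$, and order $P_{j_0}$ uniformly at random. Let $z_k$ be the first point of

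$$K_k=Z\cap\bigcap_{i\le k}\ \bigcap_{u\in U}Z_i(u),$$

and choose $x_{k+1}$ by Lemma 2.3. Convergence follows as before.

Unlike the sets (11), these sets do not depend on the seed. Let $A_k$ be the set of $j_0$th entries of the branches in $\pi^{-1}(K_k)$. The sets $A_k$ are nonempty, decreasing and nonrandom. The $j_0$th entry of $\beta_k$ is the least element of $A_k$. It changes at step $k$ with probability

$$1-\frac{|A_k|}{|A_{k-1}|}\le\ln\frac{|A_{k-1}|}{|A_k|}.$$

Summing over $k$ gives $\mathbb E\,J(\sigma)\le1+\ln|P_{j_0}|\le1+\ln N(\sigma_0/8)$ for $\sigma\ge\sigma_0$. Also $J(\sigma)=0$ for $\sigma\ge2r$. Now take expectations in Lemma 2.4.

**Proof of (ii).** Put $\rho=\sqrt{\varepsilon r}$ and $q=\lfloor\log_2N(\rho)\rfloor$. Let $m$ be the largest integer with $c^m\rho/2>\varepsilon$. Since $r/\varepsilon$ is large, we have $\rho\le cr$ and $m\ge\ln(r/\varepsilon)/(4\ln(1/c))$.

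Let $Q_0\subset Z$ be a $\rho$-separated set of $2^q$ points. For $i=1,\dots,q$, let $Q_i$ be a uniformly random half of $Q_{i-1}$, chosen independently of the seed. Put $K_k=Q_{\min\{q,\lfloor k/m\rfloor\}}$. Use $x_0=x^\circ$ and the mappings of Lemma 2.6(iii). Each realization is an admissible input.

Fix $1\le i\le q$. The iterate $x_{im}$ is determined by the seed and $Q_0,\dots,Q_{i-1}$. At most one point of $Q_{i-1}$ is within $\rho/2$ of it. Such a point is absent from $Q_i$ with conditional probability $1/2$. Hence $\psi_{im}(x_{im})\ge\rho/2$ with probability at least $1/2$. For $i=0$ this inequality always holds.

Whenever it holds, (10) puts all of $x_{im+1},\dots,x_{im+m}$ farther than $\varepsilon$ from $\Sigma$. The mean of $M(\varepsilon)$ over the seed and the input is therefore at least $(q+1)m/2$. For one of the finitely many inputs, the mean over the seed is at least as large. Finally, $q+1\ge(1+\ln N(\rho))/2$. $\square$

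We now drop compactness and ask only for convergence.

**Theorem 3.3** (existence of a convergent rule). *Let $X$ be separable.*

*(i) If $Z$ is $\sigma$-compact, some deterministic rule generates, for every admissible input, a sequence converging to a point of $Z$.*

*(ii) Suppose that $Z$ is not $\sigma$-compact and that (E) holds. For every randomized rule and every $x_0\in\mathbb B_r(\hat x)$, there are an admissible input starting at $x_0$ and an $\varepsilon>0$ such that*

$$\mathbb P\big(d(x_k,\Sigma)>\varepsilon\big)\ge\tfrac13\quad\text{for infinitely many }k.$$

*In particular, for a deterministic rule $d(x_k,\Sigma)$ does not tend to zero.*

**Proof of (i).** Write $Z=\bigcup_mW_m$ with nonempty compact sets $W_m$, and order each as in Section 2. Define $K_k$ by (11). At step $k$, take the least $m$ for which $W_m\cap K_k\ne\emptyset$, and use the first point of this intersection as the anchor. The index $m$ is nondecreasing in $k$. It is bounded because $\bar x$ lies in some $W_m$. It is thus eventually constant, and Lemma 2.5 and (7) give convergence.

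**Proof of (ii).** Remove from $Z$ every relatively open subset that is contained in a $\sigma$-compact set. By the Lindelöf property, the removed part is itself contained in a $\sigma$-compact set. The remainder $Z'$ is therefore nonempty and closed.

A *patch* of radius $\sigma>0$ is a set $Z'\cap\mathbb B_\sigma(z)$ with $z\in Z'$. No patch is compact, since otherwise its center would have been removed. Every patch $B$ of radius $\sigma$ has a number $h(B)\in(0,\sigma/2]$ with this property:

$(*)$ *For every compact $T\subset X$, the patch $B$ contains a patch of radius $h(B)$ whose distance from $T$ is at least $h(B)$.*

Indeed, the concentric patch of radius $\sigma/2$ contains an infinite $6h$-separated set for some $h\le\sigma/2$. One of its points is more than $2h$ from $T$, since otherwise $T$ would contain an infinite $2h$-separated set. Take the patch of radius $h$ about that point.

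Choose distinct $v,w\in Z'$ and put $\sigma=\|v-w\|/4$. Let

$$V=\mathbb B_{2\sigma}(v),\qquad A=Z'\cap\mathbb B_\sigma(w).$$

We construct the input while maintaining a current patch $B$, initially $Z'\cap\mathbb B_\sigma(v)$.

Once $R_0,\dots,R_{k-1}$ are fixed, so is the law of $x_k$. It is inner regular with respect to compact sets, because $X$ is separable and complete. Hence there is a compact set $T_k$ with $\mathbb P(x_k\in T_k)\ge1/3$ that is either contained in $V$ or disjoint from $V$.

- If $T_k\subset V$, call the step *inner* and put $h_k=h(B)$.
- Otherwise call it *outer* and put $h_k=h(A)$. Then replace $B$ by the subpatch given by $(*)$ for $T=T_0\cup\dots\cup T_k$.

In both cases define $R_k$ by (9), with $\psi_k=\max\{0,h_k-d(\cdot,T_k)\}$. Note that $h_k\le\sigma\le r$. We show that the $\psi_k$ have a common zero in $Z$ and that some value $h>0$ occurs infinitely often among the $h_k$.

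Suppose first that there are finitely many outer steps. By $(*)$, some $\bar x\in A$ is at distance at least $h(A)$ from all the outer sets $T_k$. Its distance from $V$, and hence from every inner set, is at least $\sigma$. Thus all $\psi_k$ vanish at $\bar x$. Moreover, $h_k$ is eventually constant.

Suppose next that there are infinitely many outer steps. The successive patches are nested and closed, and their radii tend to zero. They have a common point $\bar x\in\mathbb B_\sigma(v)$, which is at distance at least $\sigma$ from every outer set. For an inner step $k$, the replacement made at the next outer step ensures that $d(\bar x,T_k)\ge h_k$. Again all $\psi_k$ vanish at $\bar x$. Moreover, $h_k=h(A)$ infinitely often.

In either case the input is admissible. Whenever $h_k=h$, Lemma 2.6(i) gives $d(x_{k+1},\Sigma)\ge ch$ with probability at least $1/3$. Take $\varepsilon=ch/2$. $\square$

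## 4 Applications

Consider the system

$$f_i(x)=0\quad(1\le i\le l),\qquad f_i(x)\le0\quad(l<i\le m), \tag{14}$$

with continuously differentiable $f_i$ and $l\ge1$. This is (1) with $F\equiv\{0\}^l\times\mathbb R_+^{m-l}$, and (E) holds. Metric regularity at $\hat x$ is equivalent to the Mangasarian–Fromovitz condition. That is, the derivatives of the equality constraints are linearly independent, and some direction in their common kernel has negative derivative for every active inequality.

Near $\hat x$, the equalities then define a $C^1$ graph over that kernel. In this chart, the points that also satisfy the inequalities include a truncated cone with nonempty interior.

Let $X=\mathbb R^n$ and $\nu=n-l$. Comparing volumes in the chart shows that, for small $r$, the number $N(\sigma)$ is bounded above and below by constant multiples of $(r/\sigma)^\nu$ for $0<\sigma\le r$. If instead $X$ has infinite dimension, then $Z$ contains a bi-Lipschitz copy of a closed ball of the kernel. By Baire's theorem, $Z$ is then not $\sigma$-compact. The theorems of Section 3 give the following.

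**Theorem 4.1** (equations and inequalities). *Let (14) satisfy the Mangasarian–Fromovitz condition at $\hat x$, and let $r$ be sufficiently small.*

*(i) Let $X=\mathbb R^n$ and $\nu=n-l\ge1$. For sufficiently small $\varepsilon/r$,*

$$\inf_{\text{deterministic rules}}\ \sup_{\text{inputs}}M(\varepsilon)\asymp(r/\varepsilon)^\nu,\qquad\inf_{\text{randomized rules}}\ \sup_{\text{inputs}}\mathbb E\,M(\varepsilon)\asymp\ln^2(r/\varepsilon).$$

*The suprema are over admissible inputs, and the implied constants are independent of $r$ and $\varepsilon$.*

*(ii) Let $X$ be separable and infinite-dimensional. For every rule there is an admissible input on which $d(x_k,\Sigma)$ does not tend to zero in probability.*

Part (ii) includes the single equation $\langle p,x\rangle=0$, $p\ne0$, in $\ell^2$. There $g_u=0$, so the errors (9) are real Lipschitz functions of the current iterate alone.

Definition 2.2 gives a rule a great deal of information. This strengthens the lower bounds but weakens the upper bounds. Call a rule *local* if, when choosing $x_{k+1}$, it knows only $x_0$, the constants, and the subproblem data $G_{x_i}$ and $R_i(x_i,\cdot)$ for $i\le k$. A local rule is not given the solution set. The deterministic order survives this restriction, while the advantage of randomization disappears.

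**Theorem 4.2** (rules that see only the subproblems). *In the setting of Theorem 4.1(i), there is a constant $C'$, independent of $r$ and $\varepsilon$, such that the following hold for small $\varepsilon/r$.*

*(i) One local deterministic rule, independent of $\varepsilon$, converges to a solution for every admissible input, with $M(\varepsilon)\le C'(r/\varepsilon)^\nu$.*

*(ii) Every local randomized rule has $\mathbb E\,M(\varepsilon)\ge(r/\varepsilon)^\nu/C'$ on some admissible input in which $R_k$ does not depend on $k$.*

**Proof of (i).** Take $W=\mathbb B_{2r}(x_0)$. Let $K_k$ consist of the points $z\in W$ such that, for all $i\le k$,

$$z\in Z_i(x_i)\quad\text{and}\quad d(0,G_{x_i}(z))\le\eta\|x_i-z\|.$$

These sets are closed and contain $\bar x$. Let $z_k$ be the first point of $K_k$, and choose any $x_{k+1}\in S_k(x_k)$ with $\|x_{k+1}-z_k\|\le tE_k$. Lemma 2.3 shows that one exists. By (4),

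$$d(z_k,\Sigma)\le2\lambda\eta E_k\le E_k,\qquad\text{so}\qquad d(x_k,\Sigma)\le2E_k. \tag{15}$$

Here we used that a solution nearest to $z_k$ lies in $\mathbb B_{6r}(\hat x)$. Convergence to a solution now follows from Lemma 2.5 and (7).

Put $\theta=(1-t)/2$. Let $\delta_k'=\delta_k$ if $\delta_k>\theta E_{k-1}$, and let $\delta_k'=0$ otherwise. Then

$$E_k\le(t+\theta)E_{k-1}+\delta_k'.$$

Suppose that $k\ge1$ and $4r_j<\delta_k'\le8r_j$. The $j$th entry of $\beta_k$ is then a point $p\in P_j$ that has not occurred as that entry before. Also $E_k\le(1+t/\theta)\delta_k$, so (8) and (15) give

$$d(p,\Sigma)\le(10+8t/\theta)\,r_j.$$

The set $\Sigma\cap\mathbb B_{6r}(\hat x)$ can be covered by $O((r/r_j)^\nu)$ balls of radius $r_j$. Since $P_j$ is an $r_j$-separated subset of $\mathbb R^n$, there are only $O((r/r_j)^\nu)$ such points $p$. Summing over $j$ gives

$$\#\{k\mid\delta_k'>\sigma\}=O((r/\sigma)^\nu)\quad\text{for }\sigma\le4r,$$

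and the count is zero for larger $\sigma$. Apply Lemma 2.4 with $t+\theta$ in place of $t$, and use (15).

**Proof of (ii).** Put $\rho=4\varepsilon/c$, and let $P\subset Z$ be a $\rho$-separated set of $N(\rho)$ points. Fix $x_0\in\mathbb B_r(\hat x)$. For $p\in P$, use (9) with

$$\psi_k=\psi^p:=\min\{\rho/2,\|\cdot-p\|\}\quad\text{for all }k.$$

This input is admissible. A local rule learns about $p$ only through the values $\psi^p(x_k)$.

Fix the seed, and run the rule with $\psi_k\equiv\rho/2$. Put $q=\lfloor N(\rho)/2\rfloor$. Each of $x_0,\dots,x_{q-1}$ is within $\rho/2$ of at most one point of $P$. For at least half the points $p$, the run with $\psi^p$ therefore has the same iterates $x_1,\dots,x_q$. By Lemma 2.6(i), these are at distance at least $2\varepsilon$ from $\Sigma$. Averaging over the seed and over $p$ gives one $p$ with $\mathbb E\,M(\varepsilon)\ge q/2$. $\square$

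The lower bounds arise because (3) is required at only one unspecified solution. If it holds at every point of $Z$, the sets (11) never shrink, the anchor never moves, and the rule of Theorem 3.1 converges q-linearly. This happens when the solution is isolated and $r$ is small. It also happens for the residual test of [4], where $R_k(u,x)$ is a ball about the origin.

Our upper bounds count inaccurate iterates. They do not say when those iterates occur, nor do they bound the work needed to select one. We also leave open whether a single randomized rule can attain the order $\ln^2(r/\varepsilon)$ for all $\varepsilon$ at once.
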